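\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\diag}{diag}
\newcommand{\one}{\mathbf 1}
\newcommand{\zero}{\mathbf 0}
\def\qed{\hfill$\Box$}

\begin{document}
\title{Competitive Exclusion Fails for Networked\\ Multivirus SIS Spread over Hypergraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how many competing viruses can coexist in a susceptible-infected-susceptible (SIS) model with $n$ population nodes. With pairwise transmission, at most $n$ are present at an exponentially stable equilibrium. Higher-order interactions (HOI) favor a virus that is already common, so one might expect the bound to survive their addition. We prove that it does not. Take any strongly connected network with $n\ge2$ nodes and at least one three-body hyperedge. For a suitable choice of healing rates, within-node infection rates and HOI rates, any number of viruses coexist at an exponentially stable equilibrium that attracts every initial state in which they are all present. The HOI can be arbitrarily weak, and the conclusion holds on an open set of parameters. We then find the law that replaces the bound $n$. Let all rates be at most one, let $n\ge2$, and let $\varepsilon\le n^{-C}$ for an absolute constant $C$. Over all networks with three-body interactions, the largest number of viruses whose coexistence equilibrium persists, and stays locally exponentially stable, under all perturbations of the rates of size $\varepsilon$ is of order $n\log^2(1/\varepsilon)$.
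\end{abstract}

\section{Introduction}

When several infections, opinions or products compete for the same individuals, a basic question is how many of them can survive together. In a networked SIS model, the susceptible individuals of each node form one resource. The competitive exclusion principle \cite{levin,am} then says that $n$ nodes support at most $n$ viruses at an exponentially stable equilibrium. Specially tuned parameters can produce continua of equilibria \cite{trivirus}, but these are not exponentially stable.

This argument presumes that transmission is pairwise. Contagion through groups was modeled on simplicial complexes in \cite{iacopini}, and a networked single-virus version was analyzed in \cite{cisneros}. Two competing viruses were studied in a homogeneous population in \cite{li}, and on a general hypergraph by Cui et al.\ \cite{cui}. Our starting point is the paper of Gracy, Anderson, Ye and Uribe \cite{gracy}. They show that HOI can make the healthy state and two single-virus equilibria stable at once, and they ask when coexistence equilibria exist and what their stability is. The coexistence equilibria whose stability they determine are not exponentially stable. All of these hypergraph models have at most two viruses, so the bound $n$ is not tested on any network with $n\ge2$.

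With HOI, the growth rate of a virus depends on its own prevalence, and the classical counting argument no longer applies. This does not by itself give stable coexistence. The familiar ways around the exclusion principle include sustained oscillations \cite{am} and \emph{negative} dependence of each competitor on its own density \cite{lobry}. In ecological models, higher-order terms can stabilize coexistence when they couple different species or are designed for the purpose \cite{grilli,celik}, or when self-inhibition dominates \cite{zhao}. The HOI of \cite{cui,gracy} are much more restricted. Each term involves a single virus, and it gives \emph{positive} dependence on the prevalence of that virus. If the susceptible fractions are held at their equilibrium values, every virus with HOI is unstable (Lemma~\ref{lem:jac}). Stable coexistence of $m$ such viruses therefore requires $n$ shared resources to stabilize at least $m$ unstable modes.

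We show that this is possible for every $m$ as soon as $n\ge2$, and we determine how precisely the rates must be set. The results, for the model of \cite{gracy} with $m$ viruses, are the following.
\begin{enumerate}[label=\roman*)]
\item On every strongly connected network with $n\ge2$ nodes and at least one hyperedge, rates can be chosen so that any prescribed number of viruses coexist. Their equilibrium is exponentially stable and attracts every state in which all of them are present. The viruses share the same between-node rates and the same hyperedges. They differ, by arbitrarily little, in their healing rates, within-node infection rates and HOI rate; see Theorem~\ref{thm:global}.
\item Suppose that all rates are at most one, and that an exponentially stable coexistence equilibrium can be continued, as such, to all perturbations of the rates of size $\varepsilon\le1/2$. Then $m=O(n\log^2(n/\varepsilon))$; see Theorem~\ref{thm:upper}.
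\item For $n\ge2$ and $\varepsilon\le n^{-C}$, this order is attained on a suitable hypergraph; see Theorem~\ref{thm:lower}. Here the stability obtained is local.
\end{enumerate}
To our knowledge, it was not previously known that more than $n$ viruses can coexist at a stable equilibrium of this model, even locally.

The proofs borrow three ideas. The induction behind i) repeatedly splits one virus into two similar ones, as in evolutionary branching \cite{geritz}. The proof of ii) uses Tannenbaum's observation that a gain margin forces a holomorphic function to omit a slit \cite{tannenbaum}. The construction for iii) uses the geometric spacing from Newman's rational approximation of $|x|$ \cite{newman}. The practice of measuring coexistence by the perturbations it tolerates comes from the theory of limiting similarity; see \cite{meszena}.

\smallskip
\noindent\textbf{Notation}: Let $[n]=\{1,\dots,n\}$. The all-zero and all-one vectors are $\zero$ and $\one$. For vectors, $a\ge b$ is meant entrywise, $a>b$ adds that $a\ne b$, and $a\gg b$ means strict inequality in every entry. The norm $\|\cdot\|$ is the $\ell^1$ norm or the matrix norm it induces; other norms carry a subscript. The spectral radius and spectral abscissa of $M$ are $\rho(M)$ and $\mu(M)$. The matrix $M$ is Hurwitz if $\mu(M)<0$, and Metzler if it has no negative entry off the diagonal. Logarithms are natural unless a base is shown. The letters $C,c$ denote positive constants that may change from line to line. In Sections~\ref{sec:upper} and~\ref{sec:lower} they are absolute.

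\section{Problem Formulation}\label{sec:problem}

\subsection{Model}

Let $x_i^k$ be the fraction of node $i\in[n]$ that carries virus $k\in[m]$. No individual carries two viruses, so the susceptible fraction is $s_i=1-\sum_kx_i^k$. The dynamics are
\begin{equation}\label{eq:model}
\dot x_i^k=-\delta_i^kx_i^k+s_iF_i^k(x^k),\qquad
F_i^k(y)=\sum_{j}a_{ij}^ky_j+\sum_{j,l}b_{ijl}^ky_jy_l .
\end{equation}
Here $\delta_i^k$, $a_{ij}^k$ and $b_{ijl}^k$ are the healing, pairwise infection and HOI rates. Indices may coincide, since a node is a population. For $m=2$ this is the model of \cite{gracy}, with its scalar infection rates absorbed into the weights.

Put $S=\diag(s)$, $D^k=\diag(\delta_i^k)$, $A^k=[a_{ij}^k]$ and $B_i^k=[b_{ijl}^k]_{j,l}$. We collect all rates in a vector $p$ and abbreviate \eqref{eq:model} as $\dot x=f(x,p)$. Virus $k$ is \emph{pairwise} if $B_i^k=0$ for all $i$.

\begin{assumption}\label{as:1}
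All healing rates are positive, and all other rates are nonnegative.
\end{assumption}
\begin{assumption}\label{as:2}
Every $A^k$ is irreducible (positive, if $n=1$).
\end{assumption}

We call $p$ \emph{admissible} if both assumptions hold. Define
\[
\mathcal D=\Big\{x: x^k\ge\zero\text{ for all }k,\ \sum_kx^k\le\one\Big\},\qquad
\mathcal D_+=\{x\in\mathcal D: x^k\ne\zero\text{ for all }k\}.
\]
Both sets are positively invariant, because on $\mathcal D$ we have $\dot x_i^k\ge-\delta_i^kx_i^k$, and $\dot s_i>0$ wherever $s_i=0$. A \emph{coexistence equilibrium} is an equilibrium in $\mathcal D_+$. Throughout, \emph{stable} means that the Jacobian is Hurwitz, that is, locally exponentially stable.

\begin{definition}\label{def:tol}
An admissible $p$ has \emph{tolerance} $\varepsilon$ if there is a continuous map $p'\mapsto\bar x(p')$, defined for all admissible $p'$ with $\|p'-p\|_\infty\le\varepsilon$, such that $\bar x(p')$ is a stable coexistence equilibrium for $p'$. We write $\mathcal N(n,\varepsilon)$ for the supremum of the numbers $m$ for which some admissible $p$ with $\|p\|_\infty\le1$ has tolerance $\varepsilon$. It is zero if there is no such $m$.
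\end{definition}

The condition $\|p\|_\infty\le1$ only fixes the unit of time.

\subsection{Problem Statements}

We address two questions about system~\eqref{eq:model}.
\begin{enumerate}[label=\roman*)]
\item\label{q1} Can more than $n$ viruses coexist at a stable equilibrium? If so, can they do so from every initial state in $\mathcal D_+$?
\item\label{q2} How does $\mathcal N(n,\varepsilon)$ depend on $n$ and $\varepsilon$?
\end{enumerate}

\subsection{Preliminary Lemmas and the exclusion principle}

\begin{lemma}[Perron--Frobenius; see {\cite[Ch.~2]{berman}}]\label{lem:pf}
Let $M$ be irreducible and Metzler. Then $\mu(M)$ is a simple eigenvalue with positive left and right eigenvectors, and all other eigenvalues have smaller real part. Let $x\gg\zero$. If $\alpha x\le Mx\le\beta x$, then $\alpha\le\mu(M)\le\beta$. If $Mx>\zero$, then $\mu(M)>0$.
\end{lemma}

\begin{lemma}\label{lem:jac}
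Let $p$ be admissible and let $x$ be a coexistence equilibrium. Then $s\gg\zero$ and $x^k\gg\zero$ for all $k$. The Jacobian at $x$ is
\begin{equation}\label{eq:jac}
J=M-\Phi E,\qquad M=\diag(M_1,\dots,M_m),\quad \Phi=\diag(\Phi_1,\dots,\Phi_m),\quad E=(\one\one^\top)\otimes I_n,
\end{equation}
where $M_k=-D^k+S\,\partial F^k(x^k)$ and $\Phi_k=\diag(F^k(x^k))$. The number $\lambda_k:=\mu(M_k)$ is an eigenvalue of $M_k$ and satisfies
\begin{equation}\label{eq:h}
\min_ih_i^k\le\lambda_k\le\max_ih_i^k,\qquad h_i^k:=\delta_i^k\,\frac{(x^k)^\top B_i^kx^k}{F_i^k(x^k)} .
\end{equation}
Moreover, $\lambda_k=0$ if virus $k$ is pairwise, and $\lambda_k>0$ otherwise.
\end{lemma}

\noindent\textit{Proof:} Positivity is shown as in \cite[Lemma~1]{gracy}. If $s_i=0$, then \eqref{eq:model} gives $x_i^k=0$ for all $k$, so $s_i=1$, a contradiction. If $x_i^k=0$, then $(A^kx^k)_i=0$, and irreducibility propagates this to $x^k=\zero$, which is excluded.

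Differentiation gives \eqref{eq:jac}, and each $M_k$ is irreducible and Metzler. The equilibrium equation yields
\[
(M_kx^k)_i=s_i\,(x^k)^\top B_i^kx^k=h_i^kx_i^k .
\]
The remaining claims follow from Lemma~\ref{lem:pf}.\qed

\smallskip
The first part of the next statement is the classical exclusion principle \cite{levin} in the present setting.

\begin{prop}\label{prop:cep}
Suppose that an admissible $p$ has a stable coexistence equilibrium. Then at most $n$ of the viruses are pairwise. If $n=1$, then $m=1$, whatever the HOI rates.
\end{prop}

\noindent\textit{Proof:} Each pairwise virus contributes a dimension to $\ker M$, and $E$ has rank $n$. With more than $n$ pairwise viruses, $\ker M\cap\ker E$ is nontrivial, so $J$ is singular.

If $n=1$, then $\Phi^{-1/2}J\Phi^{1/2}=\diag(\lambda_k)-vv^\top$ with $v=\Phi^{1/2}\one$. This matrix is symmetric, and its quadratic form is nonnegative on $v^\perp$. It is therefore not Hurwitz when $m\ge2$.\qed

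\section{Global coexistence of arbitrarily many viruses}\label{sec:global}

By Proposition~\ref{prop:cep}, exceeding the bound $n$ requires at least two nodes and at least one hyperedge. These two conditions are also sufficient.

\begin{theorem}\label{thm:global}
Let $n\ge2$. Let $A$ be nonnegative and irreducible, and let $D$ be a positive diagonal matrix with $\rho(D^{-1}A)>1$. Let $B_1,\dots,B_n$ be nonnegative and not all zero. For every $m\ge1$ and $r>0$ there is an admissible $p$ with the following properties.
\begin{enumerate}[label=\alph*)]
\item\label{ga} For each $k$, $\|D^k-D\|<r$, and $A^k-A$ is a diagonal matrix with diagonal entries in $(0,r)$.
\item\label{gb} For each $k$, there is $\beta^k\in(0,r)$ such that $B_i^k=\beta^kB_i$ for all $i$.
\item\label{gc} System~\eqref{eq:model} has a stable coexistence equilibrium, and every solution starting in $\mathcal D_+$ converges to it.
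\end{enumerate}
Property~\ref{gc} also holds for every admissible $p'$ in a neighborhood of $p$.
\end{theorem}

The monotone systems theory used for two viruses in \cite{cui,gracy} is not available for three or more; see \cite{trivirus}. We argue instead by induction on $m$, with a hypothesis that allows small errors in the equations.

An \emph{$\eta$-solution} for $p$ is a $C^1$ curve $x:[0,\infty)\to\mathcal D_+$ such that
\[
\|\dot x^k-f^k(x,p)\|\le\eta\|x^k\|\qquad\text{for all $k$ and all times.}
\]
We say that an admissible $p$ has \emph{property} (R) if it has a stable coexistence equilibrium $\bar x$ such that, for every $d>0$, there is $\eta>0$ for which all $\eta$-solutions satisfy $\limsup_{t\to\infty}\|x(t)-\bar x\|\le d$.

The next lemma is in the spirit of \cite{smithwaltman}.

\begin{lemma}\label{lem:open}
Suppose that $p$ has property (R).
\begin{enumerate}[label=\roman*)]
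\item\label{o1} There are $C,\eta_0>0$ such that $\limsup\|x(t)-\bar x\|\le C\eta$ for every $\eta$-solution with $0\le\eta\le\eta_0$. In particular, $\bar x$ attracts every solution in $\mathcal D_+$.
\item\label{o2} Every admissible $p'$ near $p$ has property (R), and its equilibrium depends continuously on $p'$.
\end{enumerate}
\end{lemma}

\noindent\textit{Proof:} Choose $P\succ0$ with $PJ+J^\top P=-2I$. There is a closed ball $U\subset\operatorname{int}\mathcal D$ about $\bar x$ on which $P\,\partial_xf+(\partial_xf)^\top P\preceq-I$ for all $p'$ near $p$. The implicit function theorem gives a stable equilibrium $\bar x'\in U$ that is continuous in $p'$.

An $\eta$-solution for $p'$ is an $(\eta+C\|p'-p\|_\infty)$-solution for $p$. It therefore eventually stays in $U$, provided that $\eta$ and $p'-p$ are small. In $U$, the function $V=(x-\bar x')^\top P(x-\bar x')$ satisfies
\[
\dot V\le-\|x-\bar x'\|_2^2+C\eta\|x-\bar x'\|_2 .
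\]
Hence $\limsup\|x(t)-\bar x'\|\le C\eta$, which proves both statements.\qed

\begin{lemma}\label{lem:base}
An admissible system consisting of one pairwise virus with $\rho(D^{-1}A)>1$ has property (R).
\end{lemma}

\noindent\textit{Proof:} By the theorem of Lajmanovich and Yorke \cite{ly}, there is an equilibrium $\bar x\gg\zero$ that attracts every solution in $[0,1]^n\setminus\{\zero\}$. Its Jacobian is irreducible and Metzler, and $J\bar x=-\diag(A\bar x)\bar x\ll\zero$. So it is stable.

Let $\ell\gg\zero$ be a left eigenvector of $A-D$ for the eigenvalue $\mu(A-D)>0$. Along an $\eta$-solution,
\[
\tfrac{d}{dt}\,\ell^\top x\ge\big(\mu(A-D)-C\ell^\top x-C\eta\big)\ell^\top x .
\]
For small $\eta$, every $\eta$-solution thus eventually stays in a fixed compact set $K\subset\mathcal D_+$.

An asymptotically stable equilibrium attracts compact subsets of its basin uniformly. Given $d>0$, we can therefore choose $T$ so that the exact flow $\varphi_T$ maps $K$ to within $d/2$ of $\bar x$. Gronwall's inequality gives $\|x(t+T)-\varphi_T(x(t))\|\le C_T\eta$, which is at most $d/2$ for small $\eta$.\qed

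\smallskip
The main step replaces one pairwise virus by two.

\begin{prop}\label{prop:split}
Let $n\ge2$, and let $p$ have property (R) with equilibrium $\bar x$. Suppose that virus $m$ is pairwise, that $A^m$ has a positive diagonal, and that $M_1,\dots,M_{m-1}$ are nonsingular at $\bar x$. Then there are diagonal matrices $\Gamma,\Delta$ such that the following holds for all sufficiently small $\tau>0$. If virus $m$ is replaced by two pairwise viruses with
\[
A^\pm=A^m\pm\tau\Gamma,\qquad D^\pm=D^m\pm\tau\Delta,
\]
then the resulting system has property (R). As $\tau\to0$, its equilibrium tends to $(\bar x^1,\dots,\bar x^{m-1},\bar x^m/2,\bar x^m/2)$.
\end{prop}

\noindent\textit{Proof:} The proof is given in the Appendix.\qed

\smallskip
\noindent\textit{Proof of Theorem~\ref{thm:global}:} We construct, for every $m$, a system with the following features. It has property (R) and satisfies~\ref{ga}. It satisfies~\ref{gb} for $k<m$, while virus $m$ is pairwise. The matrices $M_1,\dots,M_{m-1}$ are nonsingular at its equilibrium.

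For $m=1$, take $D^1=D$ and $A^1=A+(r/2)I$, and apply Lemma~\ref{lem:base}.

Given such a system with $m$ viruses, split the last one by Proposition~\ref{prop:split}, and label the two new viruses $m$ and $m+1$. For small $\tau$, condition~\ref{ga} is preserved, and $M_1,\dots,M_{m-1}$ remain nonsingular by continuity. By Lemmas~\ref{lem:pf} and~\ref{lem:jac}, the new matrix $M_m$ has a simple eigenvalue zero, and its other eigenvalues have negative real part.

Now set $B_i^m=\beta^mB_i$ with $\beta^m>0$ small. Property (R) persists by Lemma~\ref{lem:open}, and the equilibrium moves continuously. The zero eigenvalue of $M_m$ becomes positive by Lemma~\ref{lem:jac}, while the others keep negative real part. Thus $M_1,\dots,M_m$ are nonsingular, and the induction step is complete.

Once the required number of viruses is reached, give the last virus a small positive HOI rate too. Lemma~\ref{lem:open} yields~\ref{gc} and its persistence in a neighborhood.\qed

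\smallskip
Theorem~\ref{thm:global} settles question~\ref{q1} of Section~\ref{sec:problem}. It applies in particular to undirected hypergraphs, since only the diagonal of $A$ is changed and the $B_i$ are only rescaled.

\begin{remark}
The proof uses HOI for one purpose only, namely to make the blocks $M_k$ nonsingular. A pairwise virus imposes the constraint $\mu(SA^k-D^k)=0$ on the equilibrium value of $s$, and $n$ independent constraints fix $s$. A virus with nonsingular $M_k$ imposes no such constraint locally, because its prevalence can adjust. The vector $s$ then remains free to respond to the ratio of the two new viruses, and this response can be made to favor the rarer one.
\end{remark}

\section{An upper bound on the number of coexisting viruses}\label{sec:upper}

The neighborhood in Theorem~\ref{thm:global} must shrink as $m$ grows. The following bound holds on every hypergraph.

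\begin{theorem}\label{thm:upper}
There is an absolute constant $C$ such that, for all $n\ge1$ and $0<\varepsilon\le1/2$,
\[
\mathcal N(n,\varepsilon)\le Cn\log^2(n/\varepsilon).
\]
\end{theorem}

One logarithm counts the time scales on which the unstable eigenvalues $\lambda_k$ can lie. The other bounds the number of eigenvalues on each scale, and it comes from the following lemma.

\begin{lemma}\label{lem:count}
Let $M=\diag(M_1,\dots,M_m)$ have real $n\times n$ blocks, and let $\lambda_k$ be a real eigenvalue of $M_k$. Let $\Phi$ be real and diagonal, let $E$ be as in \eqref{eq:jac}, and let $0<r\le1$. Suppose that $M-\diag(g)\Phi E$ is Hurwitz for all $g\in\mathbb R^{mn}$ with $\|g-\one\|_\infty\le r$. Then, for every $L>0$,
\[
Z:=\#\{k:L\le\lambda_k\le eL\}\le n\log_2\big(72(m+1)^2/r\big).
\]
\end{lemma}

\noindent\textit{Proof:} Index the rows by pairs $(k,i)$, and put $\chi(z,g)=\det(zI-M+\diag(g)\Phi E)$. Let $\mathcal T$ be the family of sets of rows that contain at most one row for each node $i$. It has $(m+1)^n$ members, each of size at most $n$. Rows of $\Phi E$ with the same node are proportional, so multilinearity gives
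\begin{equation}\label{eq:expand}
\chi(z,g)=\sum_{U\in\mathcal T}c_U(z)\prod_{j\in U}g_j .
\end{equation}
Here $c_U$ is the determinant of $zI-M$ with the rows in $U$ replaced by those of $\Phi E$. By block triangularity, $c_U$ is divisible by the product of $\det(zI-M_k)$ over all $k$ that do not occur in $U$. At most $n$ values of $k$ occur in $U$.

Put $z_0=5L/3$. The map $w=(z-z_0)/(z+z_0)$ sends the right half-plane onto the unit disc, and sends $[L,eL]$ into $|w|\le1/4$. Thus $c_U(z)/\chi(z,\one)$ is holomorphic for $|w|<1$. Unless it vanishes identically, it has at least $Z-n$ zeros in $|w|\le1/4$, counted with multiplicity. We next bound it on $|w|\le1/2$.

For $V\in\mathcal T$, let $g_V$ equal $1+r$ on $V$ and $1$ elsewhere. Suppose that $V'\in\mathcal T$ is obtained by adding one row to $V$, and set $\psi(z)=\chi(z,g_{V'})/\chi(z,g_V)$. Since $\chi$ is affine in each entry of $g$, the hypothesis gives
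\[
1-t+t\psi(z)\ne0\qquad\text{for }\operatorname{Re}z>0\text{ and }t\in[-1,1].
\]
So $\psi$ omits $(-\infty,0]\cup[2,\infty)$. As $\psi(z_0)$ is real, it lies in $(0,2)$. The principal square root of $\psi$ has positive real part, and the Schwarz lemma gives
\[
|\psi(z)|\le\psi(z_0)\Big(\frac{1+|w|}{1-|w|}\Big)^2\le18\qquad(|w|\le1/2).
\]
Adding rows one at a time, we obtain $|\chi(z,g_V)|\le18^n|\chi(z,\one)|$ on this disc for all $V\in\mathcal T$.

Expand $\chi(z,g)=\sum_{V\in\mathcal T}d_V(z)\prod_{j\in V}(g_j-1)$. Inclusion--exclusion gives
\[
d_V=r^{-|V|}\sum_{W\subseteq V}(-1)^{|V\setminus W|}\chi(\cdot,g_W),\qquad
c_U=\sum_{V\in\mathcal T,\,V\supseteq U}(-1)^{|V\setminus U|}d_V .
\]
Hence $|c_U(z)/\chi(z,\one)|\le(36(m+1)/r)^n$ for $|w|\le1/2$. By Jensen's inequality for holomorphic functions, each zero in $|w|\le1/4$ improves this bound at $w=0$ by a factor of two. Evaluating \eqref{eq:expand} at $(z_0,\one)$, we conclude that
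\[
1=\sum_{U\in\mathcal T}\frac{c_U(z_0)}{\chi(z_0,\one)}\le(m+1)^n\Big(\frac{36(m+1)}{r}\Big)^n2^{\,n-Z}.
\]
This is the claimed inequality.\qed

\smallskip
\noindent\textit{Proof of Theorem~\ref{thm:upper}:} Let $p$ have tolerance $\varepsilon$, with $\|p\|_\infty\le1$. Put
\[
\gamma=\varepsilon/4,\qquad Q=10mn^2/\gamma\ge80m .
\]
Obtain $p_0$ by adding $2\gamma$ to every entry of $p$. For $t\in[0,\gamma]^m$, obtain $p_t$ from $p_0$ by adding $t_k$ to every healing rate of virus $k$. Every vector within distance $\gamma$ of $p_t$ in the maximum norm has all its entries in $[\gamma,2]$. It is thus admissible, and it lies within $\varepsilon$ of $p$.

Consider the equilibrium $x=\bar x(p_t)$, and let $y_k=\|x^k\|$, so that $\sum_ky_k\le n$. Then
\[
\gamma y_k\le F_i^k\le4ny_k,\qquad \gamma y_k^2\le(x^k)^\top B_i^kx^k\le2y_k^2 .
\]
It follows that
\begin{equation}\label{eq:apriori}
\frac{\gamma^2y_k}{4n}\le h_i^k\le\min\Big\{2,\frac{4y_k}{\gamma}\Big\},\qquad
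\frac1{s_i}=1+\sum_k\frac{F_i^k}{\delta_i^k}\le Q .
\end{equation}

\textit{Step 1: for some $t$, few viruses are very rare.} Put $\eta=Q^{-4}$, and call virus $k$ rare if $y_k\le\gamma\eta/4$. Let $\mathcal G$ be the set of integer powers of $1+\eta$ in $[1/Q,1]$. It has at most $Q/\eta$ elements. Choose $\hat s\in\mathcal G^n$ with $s\le\hat s\le(1+\eta)s$, and put $\hat S=\diag(\hat s)$.

At equilibrium, $((SA^k-D^k)x^k)_i=-h_i^kx_i^k$. A rare virus has $h_i^k\le\eta$, and so
\[
-\eta x^k\le(\hat SA^k-D^k)x^k\le\eta D^kx^k\le2\eta x^k .
\]
Write $D^k=D_0^k+t_kI$, and note that $A^k$ and $D_0^k$ do not depend on $t$. Lemma~\ref{lem:pf} gives
\begin{equation}\label{eq:rare}
|\mu(\hat SA^k-D_0^k)-t_k|\le2\eta .
\end{equation}
Let $t$ be uniformly distributed on $[0,\gamma]^m$. The probability that \eqref{eq:rare} holds for some $\hat s\in\mathcal G^n$ and $2n$ distinct values of $k$ is at most
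\[
m^{2n}(Q/\eta)^n(4\eta/\gamma)^{2n}\le(Q^3\eta)^n<1 .
\]
We can therefore fix $t$ so that fewer than $2n$ viruses are rare. By \eqref{eq:h} and \eqref{eq:apriori}, every other virus satisfies
\begin{equation}\label{eq:range}
Q^{-7}\le\gamma^3\eta/(16n)\le\lambda_k\le2 .
\end{equation}

\textit{Step 2: tolerance gives a gain margin.} Let $\|g-\one\|_\infty\le r:=Q^{-2}$. Define $p(g)$ from $p_t$ by the replacements
\[
\delta_i^k\mapsto g_i^k\delta_i^k,\qquad a_{ii}^k\mapsto a_{ii}^k+(g_i^k-1)\delta_i^k/s_i .
\]
No rate changes by more than $2rQ\le\gamma$. The value $F_i^k(x^k)$ is multiplied by $g_i^k$, so $x$ remains an equilibrium. The two changes cancel in $M_k$, so the Jacobian at $x$ becomes $M-\diag(g)\Phi E$.

Consider the set of $g$ in the cube for which $\bar x(p(g))=x$. It contains $\one$ and is closed. It is also relatively open, by the continuity of $\bar x$ and the uniqueness part of the implicit function theorem. Hence it is the whole cube, and $M-\diag(g)\Phi E$ is Hurwitz throughout.

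\textit{Step 3: counting.} We have $72(m+1)^2/r\le Q^4$. By Lemma~\ref{lem:count}, each interval $[L,eL]$ contains at most $4n\log_2Q$ of the $\lambda_k$. At most $8\log Q$ such intervals cover the range \eqref{eq:range}. Therefore
\[
m\le2n+32n\log Q\,\log_2Q\le49n\log^2Q .
\]
Since $Q=(40n^3/\varepsilon)(m/n)$, this says that
\[
\sqrt{m/n}\le7\log(40n^3/\varepsilon)+7\log(m/n).
\]
The last term is at most $\frac12\sqrt{m/n}+C$. Hence $\sqrt{m/n}\le C\log(n/\varepsilon)$.\qed

\section{Sharpness of the upper bound}\label{sec:lower}

\begin{theorem}\label{thm:lower}
There are absolute constants $C,c>0$ such that, for all $n\ge2$ and $0<\varepsilon\le n^{-C}$,
\[
c\,n\log^2(1/\varepsilon)\le\mathcal N(n,\varepsilon)\le C\,n\log^2(1/\varepsilon).
\]
\end{theorem}

The upper bound follows from Theorem~\ref{thm:upper}. For the lower bound we first work on two nodes, with one common pairwise virus and many rare viruses that have HOI.

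\begin{prop}\label{prop:two}
Let $q\ge1$ be an integer and put $R=e^{\sqrt q}$. There is an admissible system with $n=2$, $m=q+1$ and all rates at most $1/2$ that has a stable coexistence equilibrium satisfying
\[
R^{-C}\le x_i^k\le\tfrac12,\qquad s_i\ge\tfrac14,\qquad \sup_{\operatorname{Re}z=0}\|(zI-J)^{-1}\|\le R^C .
\]
\end{prop}

\noindent\textit{Proof:} Number the viruses $0,1,\dots,q$. Note that $R\ge e$ and $q\le R^2$.

\textit{Step 1: the unstable eigenvalues.} Let $\kappa=\kappa_0R^{-14}$, where $\kappa_0\le1/8$ is a positive absolute constant to be fixed below. For $k\in[q]$ put $\lambda_k=\kappa e^{-k/\sqrt q}\in[\kappa/R,\kappa]$. Define real numbers $c_k$ by
\begin{equation}\label{eq:blaschke}
\mathcal B(z):=\prod_{k=1}^q\frac{z+\lambda_k}{z-\lambda_k}=1+\sum_{k=1}^q\frac{c_k}{z-\lambda_k}.
\end{equation}
The function $\log\coth(t/2)$ is decreasing, and its integral over $(0,\infty)$ is $\pi^2/4$. Hence
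\begin{equation}\label{eq:ck}
1\le\frac{|c_k|}{2\lambda_k}=\prod_{j\ne k}\coth\frac{|j-k|}{2\sqrt q}\le e^{\pi^2\sqrt q/2}\le R^5 .
\end{equation}
In particular, $\sum_k|c_k|\le2\kappa R^7\le1/4$.

\textit{Step 2: the equilibrium and the rates.} Set $x^0=(1/4,1/2)^\top$ and $x^k=|c_k|\one$ for $k\in[q]$. Then $s_1\in[1/2,3/4]$ and $s_2\in[1/4,1/2]$. Put
\begin{equation}\label{eq:Lambda}
\nu=s_1+s_2,\qquad\Lambda=\frac{\nu(1+4s_1+2s_2)}{2s_1s_2}\le25 .
\end{equation}
For $k\in[q]$, let $\psi^k=(2+\Lambda,2)$ if $c_k>0$, and $\psi^k=(2,2+\Lambda)$ if $c_k<0$. Give every virus the rates $a_{12}^k=a_{21}^k=1$. Further, set $\delta_1^0=2s_1$, $\delta_2^0=s_2/2$, and
\begin{equation}\label{eq:rates}
\delta_i^k=s_i\psi_i^k,\qquad a_{ii}^k=\psi_i^k-1-\frac{\lambda_k}{s_i},\qquad b_{iii}^k=\frac{\lambda_k}{s_i|c_k|}\qquad(k\in[q]).
\end{equation}
All other rates are zero. These rates are admissible and at most $27$. Substitution shows that $x$ is an equilibrium, and that
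\[
M_0=S\begin{bmatrix}-2&1\\1&-\frac12\end{bmatrix},\quad\Phi_0=\diag(\tfrac12,\tfrac14),\qquad
M_k=\lambda_kI+S\begin{bmatrix}-1&1\\1&-1\end{bmatrix},\quad\Phi_k=|c_k|\diag(\psi^k).
\]
With $\ell=(s_2,s_1)^\top/\nu$, we have
\begin{equation}\label{eq:resk}
(zI-M_k)^{-1}=\frac{\one\ell^\top}{z-\lambda_k}+\frac{I-\one\ell^\top}{z+\nu-\lambda_k}\qquad(k\in[q]),
\end{equation}
where $\nu-\lambda_k\ge1/2$.

\textit{Step 3: eliminating virus $0$.} The Metzler matrix $J_0=M_0-\Phi_0$ satisfies $J_0x^0\le-x^0/4$, so $\|e^{J_0t}\|\le Ce^{-t/4}$. Define
\[
T(z)=(zI-J_0)^{-1}(zI-M_0)=I-(zI-J_0)^{-1}\Phi_0,\qquad G(z)=\sum_{k=1}^q(zI-M_k)^{-1}\Phi_k .
\]
On the imaginary axis, $\|T(z)\|\le C$, and the resolvent identity gives $\|T(z)-T(0)\|\le C|z|$. A direct calculation yields
\begin{equation}\label{eq:omega}
\omega:=T(0)\one=\frac{2\,(s_1,-s_2)^\top}{1+4s_1+2s_2},\qquad
\ell^\top\Phi_k\omega=|c_k|\,\frac{\psi_1^k-\psi_2^k}{\Lambda}=c_k .
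\end{equation}
The identity $\det(I+XY)=\det(I+YX)$, applied to \eqref{eq:jac}, gives
\begin{equation}\label{eq:det}
\det(zI-J)=\det(zI-J_0)\,\det\big(I+T(z)G(z)\big)\prod_{k=1}^q\det(zI-M_k).
\end{equation}

\textit{Step 4: stability.} Let $\operatorname{Re}z=0$, so that $|z-\lambda_k|\ge\max\{|z|,\lambda_k\}$. By \eqref{eq:resk} and the bounds on $T$,
\[
I+TG=W+O(\kappa R^7),\qquad W(z):=I+\omega\sum_{k=1}^q\frac{\ell^\top\Phi_k}{z-\lambda_k}.
\]
By \eqref{eq:blaschke} and \eqref{eq:omega}, $\det W(z)=\mathcal B(z)$, which has modulus one. By \eqref{eq:ck}, $\|W\|\le CR^7$. Since $W$ is $2\times2$, we also have $\|W^{-1}\|\le CR^7$. Therefore $I+TG=W(I+X)$ with $\|X\|\le C\kappa_0$. Fix $\kappa_0$ so small that $\|X\|\le1/2$ and $|\det(I+X)-1|\le1/2$.

The polynomial
\[
\chi_0(z)=\det(zI-J_0)\prod_{k=1}^q(z+\lambda_k)(z+\nu-\lambda_k)
\]
has all its zeros in the open left half-plane. By \eqref{eq:det},
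\[
|\det(zI-J)-\chi_0(z)|\le\tfrac12|\chi_0(z)|
\]
on the imaginary axis. The same inequality holds for large $|z|$, since both polynomials are monic of degree $2q+2$. Rouch\'e's theorem on a large right half-disc shows that $J$ is Hurwitz.

\textit{Step 5: the resolvent.} Suppose that $(zI-J)\xi=v$ with $\operatorname{Re}z=0$, and put $y=\sum_{k=0}^q\xi^k$. Then $(zI-M_k)\xi^k=v^k-\Phi_ky$ for all $k$. Eliminating the $\xi^k$ gives
\[
(I+TG)y=(zI-J_0)^{-1}v^0+T\sum_{k=1}^q(zI-M_k)^{-1}v^k .
\]
We have $\|(I+TG)^{-1}\|\le CR^7$, and $\|(zI-M_k)^{-1}\|\le CR/\kappa$ for $k\in[q]$. This bounds first $y$, then $\xi^1,\dots,\xi^q$, and finally $\xi^0=y-\sum_{k\ge1}\xi^k$ by $R^C\|v\|$. Also, $|c_k|\ge2\kappa/R\ge R^{-C}$. Dividing all rates by $54$ completes the proof.\qed

\smallskip
\noindent\textit{Proof of Theorem~\ref{thm:lower}:} Choose $\lfloor n/2\rfloor$ disjoint pairs of nodes. On each pair, place a copy of the system in Proposition~\ref{prop:two}, with its own $q+1$ viruses. Thus $m=\lfloor n/2\rfloor(q+1)$, and each virus has a \emph{home} pair. At a node $i$ outside the home of virus $k$, set $x_i^k=0$ and $\delta_i^k=1/2$. Set to zero every infection rate of virus $k$ that involves such a node.

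This gives rates $p_*$, which need not satisfy Assumption~\ref{as:2}, and an equilibrium $x_*$. After reordering coordinates, the Jacobian $J$ at $x_*$ is block triangular. Its diagonal blocks are the two-node Jacobians and $-I/2$, so it is Hurwitz.

For the rest of the proof we use maximum norms. There is $K=(nR)^C\ge\max\{8,4m,n\}$ with the following properties.
\begin{itemize}
\item The resolvent of $J$ has norm at most $K$ on the imaginary axis.
\item The home coordinates of $x_*$ are at least $1/K$.
\item The first and second derivatives of the polynomial map $f(x,p)$ have norm at most $K$ when $\|x\|_\infty,\|p\|_\infty\le1$.
\end{itemize}

Let $\|p-p_*\|_\infty\le K^{-6}$. Then $\|f(x_*,p)\|_\infty\le K^{-5}$. On the ball $\|x-x_*\|_\infty\le K^{-3}$ we have
\begin{equation}\label{eq:close}
\|\partial_xf(x,p)-J\|_\infty\le2K^{-2}\le1/(2K).
\end{equation}
So $x\mapsto x-J^{-1}f(x,p)$ maps this ball into itself and contracts by a factor $1/2$. Its fixed point $x(p)$ is an equilibrium that depends continuously on $p$. By \eqref{eq:close} and the resolvent bound, no matrix on the segment from $J$ to $\partial_xf(x(p),p)$ has an eigenvalue on the imaginary axis. Hence $x(p)$ is stable.

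We check that $x(p)\in\mathcal D_+$ when $p$ is admissible. Its home coordinates are positive, and $0<s_i\le2$. Fix $k$ and put $d=\max\{0,\max_j(-x_j^k)\}$. For $i$ outside the home of virus $k$, the coefficients of $F_i^k$ lie in $[0,K^{-6}]$, each of its monomials is at least $-d$, and $\delta_i^k\ge1/4$. Therefore
\[
x_i^k=s_iF_i^k/\delta_i^k\ge-8(n+n^2)K^{-6}d\ge-d/2 .
\]
This forces $d=0$, as required.

The vector $p_*+\frac12K^{-6}\one$ is admissible, has entries at most one, and has tolerance $\frac12K^{-6}$. Thus, for an absolute constant $C_1$,
\[
\mathcal N(n,\varepsilon)\ge\lfloor n/2\rfloor(q+1)\qquad\text{whenever}\qquad\log(1/\varepsilon)\ge C_1(\log n+\sqrt q).
\]
If $\varepsilon\le n^{-4C_1}$, we may take $q=\lfloor\log^2(1/\varepsilon)/(4C_1^2)\rfloor\ge1$. The lower bound follows.\qed

\smallskip
Theorem~\ref{thm:lower} settles question~\ref{q2}, up to constant factors, for $n\ge2$ and $\varepsilon\le n^{-C}$.

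\begin{remark}
For fixed $n\ge2$ and large $m$, the best tolerance of an $m$-virus system with rates at most one is $\exp(-\Theta(\sqrt{m/n}))$. In other words, the number of viruses per node can grow as the square of the number of digits to which the rates are specified. Large communities thus require fine tuning, and we do not claim that they arise for typical rates.
\end{remark}

\section{An Example}

The smallest violation of the exclusion principle has three viruses on two nodes. In the construction of Proposition~\ref{prop:two}, take $\lambda_1=2\kappa$ and $\lambda_2=\kappa$. Then \eqref{eq:blaschke} gives $c_1=12\kappa$ and $c_2=-6\kappa$, and the equilibrium is
\[
x^0=(\tfrac14,\tfrac12)^\top,\qquad x^1=12\kappa\one,\qquad x^2=6\kappa\one,\qquad s=(\tfrac34-18\kappa,\ \tfrac12-18\kappa)^\top .
\]
The rates are those of Step 2. In particular, both rare viruses have $b_{iii}^k=1/(6s_i)$. The spacing of the $\lambda_k$ entered the proof only through size estimates, so this equilibrium is stable for all sufficiently small $\kappa>0$.

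The signs in \eqref{eq:omega} explain why. Growth of either rare virus displaces virus $0$, which is concentrated at node $2$. As a result, $s_1$ falls and $s_2$ rises. This harms virus $1$, which transmits mainly within node $1$, and it helps virus $2$. To leading order, the deviations $\xi_1,\xi_2$ of the two rare viruses obey
\[
\begin{bmatrix}\dot\xi_1\\ \dot\xi_2\end{bmatrix}
=\kappa\left(\begin{bmatrix}2&0\\0&1\end{bmatrix}-\begin{bmatrix}12&12\\-6&-6\end{bmatrix}\right)\begin{bmatrix}\xi_1\\ \xi_2\end{bmatrix}.
\]
The eigenvalues are $-\kappa$ and $-2\kappa$. Through virus $0$, the two competitors interact like a prey and its predator. A single node offers no such change of sign.

\section{Conclusion}

In the SIS model with three-body interactions, the number of nodes does not bound the number of viruses at a stable equilibrium once $n\ge2$. With suitable rates, one hyperedge on a strongly connected network allows any number of viruses to coexist, from every initial state in which they are all present. What limits their number is the precision of the rates. For rates at most one and tolerance $\varepsilon\le n^{-C}$, the maximum under local stability is of order $n\log^2(1/\varepsilon)$. Theorem~\ref{thm:global} gives no explicit tolerance, and we leave open whether this order can be attained together with global attraction.

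\section*{Appendix}
\subsection*{Proof of Proposition~\ref{prop:split}}

Write $A=A^m$ and $u=\bar x^m$. Let $\bar S$, $J$ and $M_k$ be evaluated at $\bar x$, and put $\tilde S=S-\bar S$. Since virus $m$ is pairwise, $M_m=\bar SA-D^m$ and $M_mu=\zero$. Choose $\ell\gg\zero$ with $\ell^\top M_m=0$ and $\ell^\top u=1$. By Lemma~\ref{lem:pf}, the restriction $M_\perp$ of $M_m$ to $\ell^\perp$ is Hurwitz.

\smallskip
\textit{Step 1: choice of $\Gamma$ and $\Delta$.} As $n\ge2$, there is a diagonal matrix $N\ne0$ with $\ell^\top Nu=0$. Define
\[
e=(\zero,\dots,\zero,Nu)\in\mathbb R^{mn},\qquad \xi=-J^{-1}e,\qquad \sigma=-\sum_{k=1}^m\xi^k,\qquad v_1=-2M_\perp^{-1}Nu .
\]
We claim that $\sigma\ne\zero$. Otherwise \eqref{eq:jac} gives $M_k\xi^k=\zero$ for $k<m$, so these $\xi^k$ vanish by nonsingularity. Then $\xi^m=\zero$ as well, which contradicts $e\ne\zero$.

Since $\ell,u\gg\zero$ and $\sigma\ne\zero$, we can choose $\Gamma=\diag(\gamma_i)$ so that
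\begin{equation}\label{eq:Gamma}
\ell^\top\diag(\sigma)Av_1+\ell^\top N(2\xi^m-v_1)+2\sum_i\ell_iu_i\sigma_i\gamma_i=-2 .
\end{equation}
Set $\Delta=\bar S\Gamma-N$. The new rates are admissible for small $\tau$. The prevalences $y^\pm$ of the two new viruses obey
\[
\dot y^\pm=K^\pm y^\pm,\qquad K^\pm=M_m+\tilde SA\pm\tau(N+\tilde S\Gamma).
\]
Below, constants may depend on $p$, $N$ and $\Gamma$. They do not depend on $\tau$, $\eta$ or the solution unless this is indicated.

\smallskip
\textit{Step 2: coordinates.} Put
\[
y=y^++y^-,\qquad w^\pm=\frac{y^\pm}{\ell^\top y^\pm},\qquad v=w^+-w^-\in\ell^\perp,\qquad \theta=\frac{\ell^\top(y^+-y^-)}{\ell^\top y}\in(-1,1).
\]
The variables $(y,v,\theta)$ are smooth coordinates, with inverse
\[
w^\pm=\frac{y}{\ell^\top y}\pm\frac{1\mp\theta}{2}\,v,\qquad y^\pm=\frac{1\pm\theta}{2}\,(\ell^\top y)\,w^\pm .
\]
Let $g^\pm=\ell^\top K^\pm w^\pm$. The equations for $x^1,\dots,x^{m-1}$ are unchanged, and
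\begin{equation}\label{eq:coords}
\begin{aligned}
\dot y&=(SA-D^m)y+\tau(N+\tilde S\Gamma)(y^+-y^-),\\
\dot w^\pm&=K^\pm w^\pm-g^\pm w^\pm,\qquad
\dot\theta=\tfrac12(1-\theta^2)(g^+-g^-).
\end{aligned}
\end{equation}
Put $\zeta=\big((x^1,\dots,x^{m-1},y)-\bar x,\ v\big)$. The right-hand sides are smooth in $(\zeta,\theta,\tau)$ for $\zeta$ near zero and $\theta$ in the closed interval $[-1,1]$. Moreover,
\begin{equation}\label{eq:gdiff}
g^+-g^-=\ell^\top\tilde SAv+\tau\,\ell^\top(N+\tilde S\Gamma)\Big(\frac{2y}{\ell^\top y}-\theta v\Big).
\end{equation}
Because $\ell^\top Nu=0$, this difference is $O(\|\zeta\|^2+\tau^2)$. Also, $g^\pm=O(\|\zeta\|+\tau)$ and $y^+-y^-=\theta u+O(\|\zeta\|)$. Writing $g^+w^+-g^-w^-=(g^+-g^-)w^++g^-v$, we obtain
\[
\dot\zeta=H\zeta+\tau(\theta e,\,2Nu)+O(\|\zeta\|^2+\tau^2),\qquad H=\diag(J,M_\perp).
\]
The matrix $H$ is Hurwitz.

Now substitute $\zeta=\tau\big(z+(\theta\xi,v_1)\big)$. By Taylor's formula, for $z$ in any fixed bounded set and small $\tau$,
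\begin{equation}\label{eq:slowfast}
\dot z=Hz+\tau R_1(z,\theta,\tau),\qquad
\dot\theta=\tau^2(1-\theta^2)\big(\phi(z,\theta)+\tau R_2(z,\theta,\tau)\big).
\end{equation}
The functions $\phi,R_1,R_2$ are smooth up to $\tau=0$ and $\theta=\pm1$. At $z=\zero$ we have
\[
\tilde S=\tau\theta\diag(\sigma),\qquad v=\tau v_1,\qquad y=u+\tau\theta\xi^m .
\]
The coefficient of $\tau^2$ in \eqref{eq:gdiff} is then $\theta$ times the left side of \eqref{eq:Gamma}. Hence
\begin{equation}\label{eq:phi}
\phi(\zero,\theta)=-\theta\qquad\text{for all }\theta\in[-1,1].
\end{equation}

\smallskip
\textit{Step 3: all $\eta$-solutions enter a small set.} Consider an $\eta$-solution of the new system with $0\le\eta\le\tau^3$. Since $\|y\|=\|y^+\|+\|y^-\|$, the first line of \eqref{eq:coords} shows that $(x^1,\dots,x^{m-1},y)$ is a $C\tau$-solution of the original system. By Lemma~\ref{lem:open}, it eventually stays within $C\tau$ of $\bar x$. From then on, $\tilde S=O(\tau)$.

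The vectors $w^\pm$ lie in the compact set $\{w\ge\zero:\ell^\top w=1\}$. The error in $\dot y^\pm$ is at most $\eta\|y^\pm\|$, so the error in $\dot w^\pm$ is $O(\eta)$, however small $y^\pm$ may be. Thus
\[
\dot w^\pm=M_\perp(w^\pm-u)+O(\tau),
\]
and eventually $w^\pm-u=O(\tau)$. It follows that eventually $\|\zeta\|\le C\tau$, and hence $\|z\|\le C$.

From that time, \eqref{eq:slowfast} holds with additional errors $O(\eta/\tau)$ in $\dot z$ and $(1-\theta^2)\,O(\eta)$ in $\dot\theta$. The first equation reads $\dot z=Hz+O(\tau)$, so eventually $\|z\|\le C\tau$. By \eqref{eq:phi}, the second then gives
\[
\tfrac{d}{dt}\operatorname{artanh}\theta=\tau^2\big(-\theta+O(\tau)\big).
\]
Here $\operatorname{artanh}\theta$ is finite, because both new viruses are present. So eventually $|\theta|\le C\tau$. We conclude that every such $\eta$-solution eventually stays in
\[
\Omega_\tau=\{(z,\theta):\|z\|\le C\tau,\ |\theta|\le C\tau\}.
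\]
This set is compact and convex. As $\tau\to0$, the corresponding states shrink to the interior point $(\bar x^1,\dots,\bar x^{m-1},u/2,u/2)$.

\smallskip
\textit{Step 4: contraction in $\Omega_\tau$.} On $\Omega_\tau$, the Jacobian of \eqref{eq:slowfast} is
\[
\mathcal J=\begin{bmatrix}H+O(\tau)&O(\tau)\\O(\tau^2)&-\tau^2+O(\tau^3)\end{bmatrix}.
\]
Choose $P\succ0$ with $PH+H^\top P=-I$, and let $P_\tau=\diag(P,1/\tau)$. For small $\tau$,
\begin{equation}\label{eq:contract}
P_\tau\mathcal J+\mathcal J^\top P_\tau=\begin{bmatrix}-I+O(\tau)&O(\tau)\\O(\tau)&-2\tau+O(\tau^2)\end{bmatrix}\preceq-\tau I\qquad\text{on }\Omega_\tau .
\end{equation}

Fix such a $\tau$, and take any exact solution in $\mathcal D_+$. Its velocity satisfies the variational equation. By \eqref{eq:contract}, the velocity decays exponentially once the solution stays in $\Omega_\tau$. The solution therefore converges to an equilibrium in $\Omega_\tau$. This is a coexistence equilibrium, and it is stable by \eqref{eq:contract}.

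Finally, let $d(t)$ be the difference between an $\eta$-solution and this equilibrium, in the coordinates $(z,\theta)$. By \eqref{eq:contract} and the convexity of $\Omega_\tau$, we eventually have
\[
\tfrac{d}{dt}\big(d^\top P_\tau d\big)\le-\tau\|d\|_2^2+C_\tau\eta\|d\|_2 .
\]
Hence $\limsup\|d(t)\|\le C_\tau'\eta$ for all $\eta\le\tau^3$. This proves property (R). The limit of the equilibrium as $\tau\to0$ was identified in Step 3.\qed

\end{document}
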